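# Approximating Stochastic Pareto Frontiers with a Nearly Optimal Number of SAT Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In Stochastic Multi-Objective Optimization (SMOO), each of $k$ objectives is a model count that depends on $n$ decision bits. Li, Jiang and Xue compute a $\gamma$-approximate Pareto frontier by making one SAT query at every point of a $k$-dimensional grid of side $\Theta(\Lambda)$. We replace this exponential count by $O(k\,\mathrm{OPT}\log\Lambda)$ expected queries, where $\mathrm{OPT}$ is the size of the smallest $\sqrt\gamma$-approximate frontier. Our queries also contain fewer copies of the objectives. A variant with larger queries needs only $O(k\log\Lambda)$ of them. We then prove lower bounds for all algorithms that use the objectives as black boxes. The total number of copies used by our main algorithm is optimal up to the factor $O(k\log\Lambda)$. For $k\ge3$, its number of copies per query is optimal among algorithms that return comparably small frontiers, including the leading constant.

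## 1 Introduction

Planning problems rarely have a solution that is best under every criterion. A decision maker therefore wants a short list that represents all good trade-offs. A *$\gamma$-approximate Pareto frontier* is such a list: each feasible solution is matched, within a factor $\gamma$ in every objective, by one of its members. Papadimitriou and Yannakakis [2] construct one by testing all threshold vectors on a multiplicative grid.

When the objectives are expectations or probabilities, evaluating even one of them is #P-hard. Li, Jiang and Xue [1] showed that a SAT oracle still suffices. Their algorithm, XOR-SMOO, tests each grid point by XOR hashing. For objectives with $m$ latent bits and $1<\gamma\le2$, the grid has side $\Theta(\Lambda)$, where $\Lambda=2m/\log\gamma$. The whole grid is queried even if one solution would represent the frontier.

This paper gives an algorithm whose number of SAT queries is **nearly linear in the size of the smallest frontier, for any number of objectives**. In the table, $\delta$ is the error probability, $T_0=(n+\log\frac k\delta)/\log\gamma$, and $\mathrm{OPT}$ is the least size of a $\sqrt\gamma$-approximate frontier. All constants are absolute. The theorems allow any factor $\alpha\in[1,\gamma)$ in place of $\sqrt\gamma$.

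| | SAT queries | Copies of each objective per query |
|---|---|---|
| Li, Jiang and Xue [1] | $O(\Lambda)^k$ | $O(T_0+k\log\Lambda/\log\gamma)$ |
| **Theorem 2** | $O(k\,\mathrm{OPT}\log\Lambda)$, expected | $O(T_0)$ |
| Theorem 3 | $O(k\log\Lambda)$ | $O\big(T_0\,(k\,\mathrm{OPT}\log\Lambda+\log\frac1\delta)\big)$ |
| Proposition 4 ($k\ge2$) | $O(\Lambda)^{k-1}$ | $O(T_0)$ |

We always have $\mathrm{OPT}\le(\Lambda+2)^{k-1}$, so Theorem 2 improves the worst case as well. When $\mathrm{OPT}$ is polynomial, it reduces exponentially many queries to polynomially many. The results extend to weighted objectives. They allow zero weights, for which the weighted bound of [1] is infinite.

Two lower bounds show that little room remains for black-box algorithms. Recovering a frontier of $N$ solutions takes $(1-o(1))Nn/\log\gamma$ copies in total, however they are divided among adaptive queries (Theorem 10). For $k\ge3$, competing with the smallest $\alpha$-approximate frontier takes $(2-o(1))n/\log(\gamma/\alpha)$ copies in a single query (Theorem 11). Our algorithm uses $(2+o(1))n/\log(\gamma/\alpha)$. The parameters in [1] give more than $100n/\log\gamma$.

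Earlier work treats output sensitivity and counting objectives separately. For two objectives, Vassilvitskii and Yannakakis [3] and Diakonikolas and Yannakakis [4] obtain oracle bounds nearly linear in the optimal frontier size. For general $k$, small frontiers are obtained in [4] by pruning a fine approximate frontier, which must be computed first. Ehlers [5] enumerates exact frontiers with threshold queries, at a cost that also counts the minimal infeasible thresholds. For a single counting objective, approximation with an NP oracle is due to Xue et al. [6] and to Fremont, Rabe and Seshia [7]. The closest lower bounds that we know are those of Watson [8] and Vereshchagin [9] on black-box simulations of Merlin–Arthur protocols. Our bounds address adaptive queries that return witnesses, track the approximation factor, and add up over the frontier.

Our algorithm has two ingredients. The first is one hashed formula that approximates all objectives at all decisions simultaneously. It combines Stockmeyer's powering trick [10], used over decision variables in [7], with a choice among several hash functions, as in Goldwasser and Sipser [11]. The solver can then choose the thresholds itself, and SMOO becomes an implicit set cover problem.

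The second ingredient is the *learn-or-cover* rule of Gupta, Kehne and Levin [12] for online set cover. Related reweighting schemes appear in Clarkson [13] and, with an NP oracle, in Fortnow et al. [14]. We run this rule on an exponentially large set system, using an amortized constant number of SAT queries per round. A supermartingale argument handles biased samples and needs no estimate of $\mathrm{OPT}$.

## 2 Preliminaries

Logarithms are in base 2, and inequalities between vectors are coordinatewise.

### 2.1 Approximate Pareto Frontiers

Let $F=(F_1,\dots,F_k):\{0,1\}^n\to\mathbb R_{\ge0}^k$ be the objectives to be maximized.

**Definition 1 (Approximate Frontier).** For $\gamma\ge1$, a solution $x$ *$\gamma$-dominates* $x'$ if $\gamma F(x)\ge F(x')$. A *$\gamma$-frontier* is a set that contains a $\gamma$-dominating solution for every $x'$. Its least possible size is $\mathrm{OPT}_\gamma$.

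Asking this only for Pareto-optimal $x'$ gives the same notion. In particular, $\mathrm{OPT}_1$ is the number of Pareto-optimal value vectors. Our algorithms also report values.

**Definition 2 (Certified Frontier).** A *certified $\gamma$-frontier* is a set of pairs $(x,p)$ with $p\le F(x)$, such that every $x'$ satisfies $F(x')\le\gamma p$ for some pair.

The solutions in such a set form a $\gamma$-frontier, and the vectors $p$ describe the Pareto curve within a factor $\gamma$. It thus provides both kinds of guarantee studied in [1].

### 2.2 Hashing and Randomization

A *random XOR* is an equation $\langle a,z\rangle=c$ over $\mathbb F_2$, with $a$ and $c$ uniform. A point *survives* a system of equations if it satisfies all of them. Under $j$ independent random XORs, points survive with probability $2^{-j}$, pairwise independently. The same holds for the first $j$ equations of $Qz+c=0$, where $Q$ is a uniform Toeplitz matrix and $c$ is a uniform vector [15].

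**Lemma 1 (Survivors).** *Let $A$ be a nonempty set and $\mu=|A|2^{-j}$. Under either kind of system:*

- *some point of $A$ survives with probability at most $\mu$;*
- *no point of $A$ survives with probability at most $1/\mu$;*
- *a given $z\in A$ is the only survivor in $A$ with probability at least $2^{-j}(1-\mu)$.*

*Proof.* The number of survivors has mean $\mu$ and variance at most $\mu$. The first two claims follow from the inequalities of Markov and Chebyshev. For the third, condition on the survival of $z$ and take a union bound over the other points. ∎

We also use Ville's inequality: a nonnegative supermartingale starting at $Z_0$ ever reaches $t>0$ with probability at most $Z_0/t$.

## 3 SMOO Problem Formulation

We consider the problem of [1]:
$$
\max_{x\in\{0,1\}^n}\big(F_1(x),\dots,F_k(x)\big),\qquad F_i(x)=\sum_{y\in\{0,1\}^m}f_i(x,y).
$$
In the *unweighted* case each $f_i$ is a Boolean circuit. Shorter latent vectors are padded with bits forced to zero. In the *weighted* case, treated in Section 5, $f_i$ takes nonnegative values.

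For unweighted objectives and $\alpha>1$, we have $\mathrm{OPT}_\alpha\le(m/\log\alpha+2)^{k-1}$, as in [2]. Indeed, group the solutions by $\lfloor\log_\alpha F_i\rfloor$ for $i<k$, treating zero as a separate value, and keep a maximizer of $F_k$ from each group.

A *SAT query* is a circuit. The oracle returns a satisfying assignment or reports that there is none. Our upper bounds hold however it chooses among satisfying assignments. Following [1], we measure a query by its number of copies of each $f_i$. Section 4.5 accounts for the other gates.

## 4 Solving Unweighted SMOO Problems

Fix $1\le\alpha<\gamma$, $\delta\in(0,1)$ and an integer $r\ge1$. The parameter $r$ serves only to sharpen a constant, and $r=1$ gives the table above. Put
$$
\epsilon=\log\frac\gamma\alpha,\qquad
s=\Big\lceil\frac{n+\log(2kr/\delta)}r\Big\rceil,\qquad
T=\Big\lceil\frac{(2r+4)s}\epsilon\Big\rceil, \tag{1}
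$$
$$
M=\lceil Tm/s\rceil,\qquad d=k\lceil\log(M+2)\rceil . \tag{2}
$$
Then $d=O(k\log(2m+rm/\epsilon))$.

**Theorem 2 (Output-Sensitive Frontier).** *With probability at least $1-\delta$ over its initial hash functions, Algorithm 2 has the following properties.*

1. *It halts almost surely and returns a certified $\gamma$-frontier.*
2. *The expected number of SAT queries, and hence of returned solutions, is $O(d\cdot\mathrm{OPT}_\alpha)$, with an absolute constant.*

*Every query contains $T$ copies of each $f_i$. If $r=\lceil\log(n+1)\rceil$, $\log(k/\delta)=o(n)$ and $\epsilon=O(1)$, then $T=(2+o(1))n/\epsilon$.*

**Theorem 3 (Logarithmically Many Queries).** *With probability at least $1-2\delta$, a certified $\gamma$-frontier of size $O(d\cdot\mathrm{OPT}_\alpha)$ can be found with at most $68(d+1)$ SAT queries. Each contains $O\big(T(d\cdot\mathrm{OPT}_\alpha+\log\frac1\delta)\big)$ copies of each $f_i$.*

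**Proposition 4 (Worst Case).** *Let $k\ge2$. Take instead $T=\lceil(r+2)s/\log\gamma\rceil$, and define $M$ by (2). With probability at least $1-\delta$, a certified $\gamma$-frontier can be found with at most $2(M+2)^{k-1}$ queries, each containing $T$ copies of each $f_i$.*

The proof of Theorem 2 has three steps.

- **Step 1** builds one formula whose satisfiable threshold vectors form a set $\mathcal D$. Covering $\mathcal D$ by its own points yields a frontier.
- **Step 2** gives a sampler that is cheap when the sampled set changes monotonically.
- **Step 3** covers $\mathcal D$ by sampling and reweighting.

Section 4.4 derives the other two results from Step 1.

### 4.1 Step 1: Reducing SMOO to a Covering Problem

For $i\le k$ and $\rho\le r$, draw independent affine Toeplitz maps $h_{i,\rho}:\{0,1\}^{Tm}\to\{0,1\}^{sM}$. They stay fixed throughout. The set of *levels* is $\mathcal L=\{-\infty,0,1,\dots,M\}$, and a point of $\mathcal L^k$ is encoded by $d$ bits.

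For $\mathbf y=(y^1,\dots,y^T)$, let $\Psi_i(x,\ell,\mathbf y)$ be true if $\ell=-\infty$. For finite $\ell$, let it be
$$
\bigwedge_{t=1}^Tf_i(x,y^t)\ \wedge\ \bigvee_{\rho=1}^r\big[\text{the first } s\ell \text{ bits of } h_{i,\rho}(\mathbf y)\text{ are zero}\big].
$$
Set $\Psi=\bigwedge_i\Psi_i(x,u_i,\mathbf y_i)$. Here the level vector $u\in\mathcal L^k$ is a variable of the formula.

Let $g_i(x)$ be the largest $\ell$ for which $\Psi_i(x,\ell,\cdot)$ is satisfiable. Then $\Psi$ is satisfiable at $(x,u)$ exactly when $u\le g(x)$. Also, $g_i(x)=-\infty$ exactly when $F_i(x)=0$. For $F_i(x)>0$, write
$$
\phi_i(x)=(T/s)\log F_i(x)\in[0,M].
$$

**Lemma 5 (Simultaneous Accuracy).** *For any $T\ge1$, with probability at least $1-\delta$,*
$$
\phi_i(x)-2<g_i(x)<\phi_i(x)+r\qquad\text{for all }i,x\text{ with }F_i(x)>0. \tag{E}
$$

*Proof.* Fix $i$ and $x$, and drop them from the notation. Exactly $F^T=2^{s\phi}$ tuples $\mathbf y$ satisfy all $T$ copies.

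Let $\ell=\lceil\phi+r\rceil$. If $\ell>M$, then $g<\ell$. Otherwise Lemma 1 gives $\Pr[g\ge\ell]\le r2^{s(\phi-\ell)}\le r2^{-rs}$.

Next let $\ell=\lfloor\phi\rfloor-1$, which exceeds $\phi-2$. If $\ell\le0$, then $g\ge\ell$. Otherwise each hash function has no survivor at level $\ell$ with probability at most $2^{-s(\phi-\ell)}\le2^{-s}$. By independence, $\Pr[g<\ell]\le2^{-rs}$.

A union bound gives total failure probability at most $k2^n\cdot2r2^{-rs}\le\delta$. ∎

For $v\in\mathcal L^k$, define $p(v)$ by $p_i(v)=2^{(v_i-r)s/T}$, with $2^{-\infty}=0$. On the event (E), for every $t\ge0$,
$$
v\le g(x)\ \Rightarrow\ p(v)\le F(x),\qquad\quad
g(x')\le v+t\mathbf 1\ \Rightarrow\ F(x')\le2^{(t+r+2)s/T}p(v). \tag{3}
$$
For the first implication, a finite $v_i$ satisfies $v_i-r<\phi_i(x)$. For the second, $F_i(x')>0$ implies $\phi_i(x')<v_i+t+2$. The remaining coordinates are trivial.

Now take $T$ from (1) and define
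$$
\mathcal D=\{u\in\mathcal L^k: u\le g(x)\text{ for some }x\},\qquad
\sigma=\lceil(T/s)\log\alpha\rceil+r+1 .
$$
Say that $v$ *covers* $u$ if $u\le v+\sigma\mathbf 1$. Let $N$ be the least number of points of $\mathcal D$ that together cover $\mathcal D$. Note that $1\le N\le|\mathcal D|\le2^d$.

**Lemma 6 (Covers and Frontiers).** *On the event (E), we have $N\le\mathrm{OPT}_\alpha$. Moreover, let $\mathcal S$ be a set of pairs $(x,v)$ with $v\le g(x)$, whose points $v$ cover $\mathcal D$. Then the pairs $(x,p(v))$ form a certified $\gamma$-frontier.*

*Proof.* Let $u\le g(x)$, and let $x^*$ be a member of a smallest $\alpha$-frontier that $\alpha$-dominates $x$. If $u_i$ is finite, then $F_i(x)$ and $F_i(x^*)$ are positive, and
$$
u_i-g_i(x^*)<\phi_i(x)-\phi_i(x^*)+r+2\le(T/s)\log\alpha+r+2 .
$$
The left side is an integer, so it is at most $\sigma$. Thus $g(x^*)$ covers $u$, and $N\le\mathrm{OPT}_\alpha$.

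For the second claim, every $g(x')$ lies in $\mathcal D$ and is covered. Apply (3) with $t=\sigma$, using
$$
(\sigma+r+2)s/T\le\log\alpha+(2r+4)s/T\le\log\gamma. \qquad∎
$$

### 4.2 Step 2: Sampling with a SAT Oracle

Let $A$ be the nonempty projection of the satisfying assignments of a circuit onto some of its variables. Draw an unlimited sequence of fresh random XORs on those variables, generating them as needed. The *height* of $A$ is the largest $J$ such that some point of $A$ survives the first $J$ XORs.

Given a starting value $j_0\ge0$, we find $J$ by moving up while the query is satisfiable, or down while it is not. This takes at most $|J-j_0|+2$ queries. The result depends neither on $j_0$ nor on the oracle's choices. We will start from a previous result, a device also used in model counters [16].

**Algorithm 1: Trial$(A)$**

1. Compute two independent heights of $A$, and let $J^*$ be the larger.
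2. Query the circuit with $J^*+3$ fresh random XORs added.
3. If it is satisfiable, return the point of $A$ supplied by the oracle. Otherwise return nothing.

**Lemma 7 (Sampling Guarantee).** *A height satisfies $\mathbb E\,\big|J-\log|A|\big|\le5$. For every $z\in A$,*
$$
\frac1{256|A|}\le\Pr[\mathrm{Trial}(A)\text{ returns }z]\le\frac1{2|A|}.
$$

*Proof.* Let $a=|A|$. For real $t\ge0$, Lemma 1 gives
$$
\Pr[J\ge\log a+t]\le2^{-t},\qquad\Pr[J\le\log a-t]\le2^{1-t}. \tag{4}
$$
Integration gives $\mathbb E|J-\log a|\le3/\ln2<5$.

Put $X=a2^{-J^*}$. The two heights are independent, so $\Pr[X\ge t]\le4/t^2$ for $t\ge1$. Hence $\mathbb EX\le2+\int_2^\infty4t^{-2}dt=4$. To be returned, $z$ must survive the fresh XORs. This has probability $\mathbb EX/(8a)\le1/(2a)$.

We also have $\Pr[X\ge4]\le1/4$ and, by (4), $\Pr[X\le1/8]\le1/4$. So $\mu=X/8$ lies in $[1/64,1/2]$ with probability at least $1/2$. In that case $z$ is the only survivor with probability at least $\mu(1-\mu)/a\ge1/(128a)$, and then the oracle must return it. ∎

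### 4.3 Step 3: Covering by Sampling and Reweighting

The algorithm keeps a set $\mathcal S$ of chosen pairs $(x,v)$ and a list $C=(u^1,\dots,u^c)$ of points of $\mathcal D$, possibly with repetitions. They determine two sets:
$$
\mathcal U=\{u\in\mathcal D:\text{no chosen }v\text{ covers }u\},
$$
$$
\mathcal V=\{(v,z)\in\mathcal D\times\{0,1\}^c:\ z_j=1\Rightarrow v\text{ covers }u^j,\ \text{for all } j\}.
$$
Each is a projection of one copy of $\Psi$, conjoined with comparisons against stored points. A point $v$ occurs in $\mathcal V$ with multiplicity
$$
\omega(v)=2^{\#\{j\,:\,v\text{ covers }u^j\}}.
$$

**Algorithm 2: Cover-SMOO**

1. Draw the hash functions and build $\Psi$. Start with $\mathcal S$ and $C$ empty.
2. While a SAT query shows that $\mathcal U\ne\emptyset$, perform a *round*:
   - Run one trial on $\mathcal U$ and then 256 trials on $\mathcal V$.
   - If the trial on $\mathcal U$ returned a point, append it to $C$.
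   - For each $(v,z)$ returned from $\mathcal V$, add $(x,v)$ to $\mathcal S$, where $x$ is read from the same satisfying assignment.
3. Return $\{(x,p(v)):(x,v)\in\mathcal S\}$.

Each height search on $\mathcal U$ starts from the last height found on $\mathcal U$, and likewise for $\mathcal V$. The first searches start from 0.

**Lemma 8 (Number of Rounds).** *Fix the hash functions. The expected final length of $C$ is at most $2N(d+1)$, and the expected number of rounds is at most $512N(d+1)$.*

*Proof.* We show that $Z=|\mathcal U|\,|\mathcal V|$ is a supermartingale, taking $Z=0$ after termination. Condition on the history at the start of a round, and mark values after the round with a prime. Define
$$
q_u=\frac1{|\mathcal V|}\sum_{v\in\mathcal D\text{ covering }u}\omega(v)\in[0,1],\qquad
q=\frac1{|\mathcal U|}\sum_{u\in\mathcal U}q_u .
$$

Appending $u$ doubles the multiplicity of each point covering it, so it multiplies $|\mathcal V|$ by $1+q_u$. The upper bound in Lemma 7 gives
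$$
\mathbb E|\mathcal V'|\le(1+q/2)|\mathcal V|. \tag{5}
$$

Now condition also on the trial on $\mathcal U$, which determines $\mathcal V'$. Fix $u\in\mathcal U$. By the lower bound in Lemma 7, each trial on $\mathcal V$ covers $u$ with probability at least $q_u/256$, whatever happened earlier. So $u$ stays uncovered with probability at most
$$
(1-q_u/256)^{256}\le e^{-q_u}\le1-q_u/2 .
$$
The conditional expectation of $|\mathcal U'|$ is therefore at most $(1-q/2)|\mathcal U|$. Together with (5), this gives $\mathbb EZ'\le(1-q^2/4)Z\le Z$.

Initially $Z=|\mathcal D|^2\le2^{2d}$. Let $\nu\le\infty$ be the final length of $C$. If $\nu>t$, some round starts with $|C|=t$ and $\mathcal U\ne\emptyset$. One of the $N$ points of an optimal cover covers at least $t/N$ entries of $C$. At that moment $Z\ge|\mathcal V|\ge2^{t/N}$. Ville's inequality gives $\Pr[\nu>t]\le2^{2d-t/N}$, so
$$
\mathbb E\nu\le2dN+\sum_{j\ge0}2^{-j/N}\le2dN+2N .
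$$
By Lemma 7, each round extends $C$ with conditional probability at least $1/256$. The expected number of rounds is thus at most $256\,\mathbb E\nu$. ∎

**Proof of Theorem 2.** Fix hash functions satisfying (E). By Lemma 8 the algorithm halts almost surely. It halts with $\mathcal U=\emptyset$, so Lemma 6 gives the first claim.

A round computes 514 heights and makes 258 other queries. Consider the successive heights $J_1,J_2,\dots$ computed on one of the two sets. Let $a_1,a_2,\dots$ be the sizes of that set at those times, and put $J_0=0$, $a_0=1$. The searches cost at most
$$
\sum_h\big(|J_h-J_{h-1}|+2\big)\le\sum_h\big(2|J_h-\log a_h|+2\big)+\sum_h|\log a_h-\log a_{h-1}|.
$$
Given the history before search $h$, its term in the first sum on the right has expectation at most 12. That sum therefore has expectation $O(Nd)$, by Lemma 8.

For $\mathcal U$, which only shrinks, the second sum is at most $2d$. For $\mathcal V$, whose size only grows, it is at most $d+\nu$. The expected total is $O(Nd)$, and $N\le\mathrm{OPT}_\alpha$ by Lemma 6.

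Finally, each query contains one copy of $\Psi$, and (1) gives
$$
T\le\Big(2+\frac4r\Big)\frac{n+\log(2kr/\delta)+r}{\epsilon}+1. \qquad∎
$$

### 4.4 Trading the Number of Queries against Their Size

For Theorem 3 we adapt the element sampling method of Demaine et al. [17]. The oracle itself solves the sampled covering problem.

**Proof of Theorem 3.** Assume (E). Keep $\mathcal S$ and $\mathcal U$ as before, together with a scale $j$, initially $d$, and a guess $G$, initially 1. In each iteration, draw
$$
P=8\big\lceil Gd+\ln(68(d+1)/\delta)\big\rceil
$$
independent systems of $j$ random XORs on the $d$ level bits. Then proceed as follows.

1. Ask for $P/2$ of the systems and, for each of them, a surviving point of $\mathcal U$. If this is unsatisfiable, end the iteration: stop if $j=0$, and otherwise decrease $j$ by one.
2. Otherwise, ask for $G$ points of $\mathcal D$, not necessarily distinct, that cover all the points just returned. If they exist, add them to $\mathcal S$ with their solutions. If not, double $G$.

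Both queries use at most $P$ copies of $\Psi$. At $j=0$ the systems are empty, so the procedure stops only when $\mathcal U=\emptyset$.

An iteration has two bad events. The first is that $|\mathcal U|\ge2^{j+2}$ and the first query is unsatisfiable. For such $\mathcal U$, each system has a survivor with probability at least $3/4$. By Hoeffding's inequality this event has probability at most $e^{-P/8}$.

The second is that some $G$-tuple covers fewer than $2^{j-2}$ points of $\mathcal U$, yet those points include survivors of $P/2$ systems. For a fixed tuple, each system has such a survivor with probability at most $1/4$. This event therefore has probability at most $2^{Gd}e^{-P/8}$.

The two probabilities sum to at most $\delta/(34(d+1))$. So with probability at least $1-\delta$, neither event occurs in the first $34(d+1)$ iterations. Then $|\mathcal U|\le2^{j+3}$ holds throughout, and each addition to $\mathcal S$ removes at least $2^{j-2}$ points from $\mathcal U$. There are at most 32 additions at each of the $d+1$ scales.

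The guess is doubled only when $G<N$. This happens at most $d$ times, and always $G<2N$. The procedure thus stops within $33(d+1)+d$ iterations, with $|\mathcal S|\le64N(d+1)$ and $P=O(Nd+\log\frac1\delta)$. Lemma 6 completes the proof. ∎

**Proof of Proposition 4.** We use the standard staircase search. For each $(u_3,\dots,u_k)\in\mathcal L^{k-2}$, start at $(u_1,u_2)=(-\infty,M)$ and query $\Psi$ with $u$ fixed. If it is satisfiable, record $(x,u)$ and raise $u_1$ by one level. Otherwise lower $u_2$ by one level. Stop when a coordinate leaves $\mathcal L$. Each walk takes at most $2(M+2)$ queries.

Let $u'\in\mathcal D$ lie in this slice. The set $\mathcal D$ is closed downward, so $u_2$ cannot fall below $u'_2$ while $u_1\le u'_1$. The walk therefore records a point $u\ge u'$. On the event (E), the claim follows from (3) with $t=0$. ∎

### 4.5 Sizes of the SAT Queries

**Variables.** The formula $\Psi$ has $n+d+kTm$ input variables.

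**Constraints.** Besides the $T$ copies of each $f_i$, it contains $kr$ Toeplitz products and the level tests. A Toeplitz product is a polynomial multiplication, which has circuits of nearly linear size [18]. These parts therefore need $\tilde O(kr(Tm+s))$ gates.

**Stored points.** Query number $t$ of Algorithm 2 has $O(dt)$ further gates for comparisons with stored points. Its sampling XORs involve at most $d+t$ variables. Neither part contains a copy of an objective.

With probability at least $1-\delta$, every query has $O(d+\log\frac1\delta)$ sampling XORs. Indeed, both sampled sets have size at most $Z$, and $Z$ stays below $2^{2d+1}/\delta$ with probability at least $1-\delta/2$. The expected number of heights is $O(d2^d)$, so (4) and a union bound give the claim.

In Theorem 3, each copy of $\Psi$ comes with $O(d|\mathcal S|+d^2)$ further gates in the first query, and the second query has $O(GPd)$ further gates. Proposition 4 needs none. In all cases the work outside the oracle is polynomial in the total length of the queries.

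## 5 SMOO with Weighted Objectives

Let $|Y|$ be the number of latent bits. Suppose first that each $f_i$ is a circuit that outputs a $b$-bit nonnegative integer. As in [1], add $b$ latent bits representing an integer $z$, and use the indicator $[z<f_i(x,y)]$. Its model count is exactly $F_i(x)$, so Section 4 applies with $m=|Y|+b$.

Real weights must be rounded first. As in [1], we assume that the rounded weights have a circuit encoding, and we count copies of that encoding.

**Theorem 9 (Weighted Frontier).** *Suppose that $f_i$ takes values in $\{0\}\cup[L_i,UL_i]$, for known $L_i>0$ and $U\ge1$, and that $\epsilon\le1$. Then Theorems 2 and 3 hold with*
$$
m=|Y|+\log U+\log(r/\epsilon)+O(1)
$$
*and with $\epsilon$ replaced by $\epsilon r/(r+1)$ in the definition of $T$. For $r=1$, the expected number of queries in Theorem 2 is*
$$
O\Big(k\cdot\mathrm{OPT}_\alpha\cdot\log\frac{|Y|+\log U+2}{\epsilon}\Big).
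$$

*Proof.* Put $\lambda=2^{\epsilon/(2r+2)}$, $\theta_i=(\lambda-1)L_i$ and $\tilde f_i=\lceil f_i/\theta_i\rceil$. The new weights are integers of size at most $U/(\lambda-1)+1$, which gives the stated $m$. Zeros remain zero, and
$$
F_i\le\theta_i\tilde F_i\le\lambda F_i .
$$
Hence an $\alpha$-frontier for $F$ is a $\lambda\alpha$-frontier for $\tilde F$.

Solve the rounded problem with factors $\lambda\alpha$ and $\gamma/\lambda$. The logarithm of their ratio is $\epsilon r/(r+1)$. For each returned pair $(x,\tilde p)$, put $p_i=\theta_i\tilde p_i/\lambda$. Then $p\le F(x)$. Also, $\tilde F(x')\le(\gamma/\lambda)\tilde p$ implies $F(x')\le\gamma p$. ∎

The same rounding, with $\alpha=1$, extends Proposition 4.

## 6 Lower Bounds

### 6.1 Black-Box Algorithms

View $f_1$ as a Boolean table with rows $x$ and columns $y$. A *black-box algorithm* has unlimited computing power and knows $f_2,\dots,f_k$ completely. It accesses $f_1$ through adaptive SAT queries, which are arbitrary circuits with $f_1$-gates. Each such gate is one *copy*. This model includes direct evaluation of $f_1$, the algorithms of [1], and ours.

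We let the oracle return the lexicographically first satisfying assignment, together with the values of all gates. The answer *reads* the entries at which the $f_1$-gates are then evaluated. An algorithm that works with every SAT oracle must work with this one.

An algorithm has *budget* $B\ge1$ if, in every execution, its total number of copies plus its output size is at most $B$. Bounds in expectation are converted to budgets by truncation and Markov's inequality.

Fix $\gamma>1$ and $0<\kappa\le1$. Throughout this section, assume
$$
2^{m/2}\kappa^2\ge12(n+6),\qquad\Gamma:=\gamma2^{4\kappa},\qquad H:=\Big\lfloor\frac m{2\log\Gamma}\Big\rfloor\ge1 . \tag{6}
$$

**Theorem 10 (Total Number of Copies).** *Let $1\le N\le\lceil H^{k-1}/k\rceil$, and suppose that*
$$
w=\frac{n-\log(12N^2B)}{\log\gamma+4\kappa}\ge0 .
$$
*Consider a black-box algorithm with budget $B$ that returns a $\gamma$-frontier with probability at least $2/3$ whenever $\mathrm{OPT}_1=\mathrm{OPT}_\gamma=N$. On some such instance, it has an execution with more than $Nw$ copies in total and more than $w$ copies in one query.*

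**Theorem 11 (Copies per Query).** *Let $k\ge3$, $1\le\alpha<\gamma$, $\epsilon=\log(\gamma/\alpha)$ and $1\le K\le H^{k-2}/k$. Suppose that*
$$
w=\frac{2\,(n-\log(1200KB))}{\epsilon+6\kappa}\ge0 .
$$
*Consider a black-box algorithm with budget $B$ that has both of the following properties on all instances with $\mathrm{OPT}_1\le K+1$:*

- *it returns a $\gamma$-frontier with probability at least $2/3$;*
- *if $\mathrm{OPT}_\alpha=1$, it returns at most $K/4$ solutions with probability at least $2/3$.*

*Then in some execution it makes a query with more than $w$ copies.*

### 6.2 Step 1: Hiding a Planted Row

A row has *density* $\pi$ if its entries are independent and equal to 1 with probability $\pi$. Let $X$ be a nonempty set of rows, $0<\pi\le1$ and $\beta>1$. Fix the other objectives and all rows outside $X$.

In the table $f^-$, the rows of $X$ are independent with density $\pi/\beta$. Independently, choose $x^*\in X$ uniformly. Obtain $f^+$ from $f^-$ by replacing row $x^*$ with a fresh row of density $\pi$.

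**Lemma 12 (Planting).** *Let $w\ge0$. Run an algorithm with budget $B$ on $f^-$ and on $f^+$, with the same coins. Except with probability at most $3\beta^wB/|X|$, at least one of the following holds:*

1. *some answer in the run on $f^+$ reads more than $w$ distinct entries of row $x^*$;*
2. *the two runs are identical, and their output omits $x^*$.*

*Proof.* Fix the coins. Obtain a third table $f'$ from $f^+$ by keeping each 1 of row $x^*$ independently with probability $1/\beta$, and changing it to 0 otherwise. Given $x^*$, the table $f'$ has the same law as $f^-$. So each of $f^-$ and $f'$ is independent of $x^*$. The run on either one reads or outputs row $x^*$ with probability at most $B/|X|$.

Suppose two tables agree outside row $x^*$, and neither of their answers to a query reads that row. Any returned assignment then satisfies the query under both tables, with the same gate values. By the lexicographic rule, the answers are equal. Applying this to successive queries gives
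$$
\Pr[\text{the runs on }f^-\text{ and }f'\text{ differ}]\le2B/|X| . \tag{7}
$$

Let $\mathcal E$ be the event that alternative 1 fails, the runs on $f^-$ and $f^+$ differ, and the run on $f^-$ never reads row $x^*$. Fix $(f^-,f^+,x^*)$ in $\mathcal E$, and let $Q$ be the first query on which the answers differ.

If $Q$ returns an assignment under $f^-$, that assignment also satisfies $Q$ under $f^+$, with the same gate values. In all cases, therefore, the answer under $f^+$ is an assignment $a^+$ that strictly precedes every assignment satisfying $Q$ under $f^-$.

The answer $a^+$ reads at most $w$ entries of row $x^*$. With probability at least $\beta^{-w}$, none of them changes in passing to $f'$. Then $a^+$ satisfies $Q$ under $f'$, so $Q$ has different answers under $f'$ and $f^-$. Those two runs must differ, at $Q$ or earlier. By (7),
$$
\beta^{-w}\Pr[\mathcal E]\le2B/|X| .
$$

If both alternatives fail, then either $\mathcal E$ occurs or the run on $f^-$ reads or outputs row $x^*$. The total probability is at most $(2\beta^w+1)B/|X|$. ∎

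### 6.3 Step 2: Constructing Hard Frontiers

Both constructions split the rows into blocks. Rows outside the blocks have all objectives equal to zero. To give a row *nominal value* $\pi$ in objective 1, we draw it with density $\pi$. In an objective $i\ge2$, we set $F_i=\lceil\pi2^m\rceil$. All nominal values will lie in $[\Gamma^{-H},1]\subseteq[2^{-m/2},1]$.

Call an instance *typical* if every objective value in a block is within a factor $2^\kappa$ of $2^m$ times its nominal value. A relative error of $\kappa/2$ is sufficient for this. By (6), rounding causes no larger error. By the Chernoff bound, the instance is atypical with probability at most
$$
2^{n+1}\exp(-2^{m/2}\kappa^2/12)\le2^{n+1}e^{-n-6}<0.01 .
$$

**Proof of Theorem 10.** Some coordinate sum is shared by at least $H^{k-1}/k$ vectors of $\{0,\dots,H-1\}^k$. Choose $N$ of them as labels, and give each label a block of $\lfloor2^n/N\rfloor\ge2^n/(2N)$ rows.

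In block $c$, plant a uniformly chosen row with nominal values $(\Gamma^{-c_1},\dots,\Gamma^{-c_k})$. The other rows of the block have the same nominal values, except that the first is divided by $\Gamma$.

Consider a typical instance. Each planted row dominates its block. Any other row, in the same block or a different one, is nominally smaller by a factor of at least $\Gamma$ in some objective. The actual factor is at least $\Gamma2^{-2\kappa}>\gamma$. Hence $\mathrm{OPT}_1=\mathrm{OPT}_\gamma=N$, and every $\gamma$-frontier contains all planted rows.

Apply Lemma 12 to each block with $\beta=\Gamma$, conditioning on the other blocks. The exceptional probabilities sum to at most
$$
6N^2B\,\Gamma^w2^{-n}=1/2 .
$$
With probability at least $0.99\cdot\frac23>\frac12$, the instance is typical and the algorithm succeeds. So some execution on a typical instance outputs all planted rows and avoids every exception.

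In that execution, alternative 1 holds for every block. Each planted row therefore has more than $w$ entries read by a single answer. A gate reads only one entry, and both claims follow. ∎

The next construction is a quantitative form of the obstruction for three objectives in [3], where one solution that is hard to find can replace many others.

**Proof of Theorem 11.** Suppose that all queries have at most $w$ copies. Put $\beta=2^{\epsilon/2+3\kappa}$, so that $\beta\le\Gamma$ and $\alpha\beta^2=\Gamma2^{2\kappa}$. Take blocks $X_0,\dots,X_K$, each with at least $2^n/(4K)$ rows.

Label $X_1,\dots,X_K$ by distinct vectors $(c_2,\dots,c_k)\in\{0,\dots,H-1\}^{k-1}$ with equal sums. In the base distribution $\mathcal I$, the nominal values are
$$
(\Gamma^{-1},1,\dots,1)\ \text{ on }X_0,\qquad(\beta^{-1},\Gamma^{-c_2},\dots,\Gamma^{-c_k})\ \text{ on the block labelled }c .
$$
For $0\le j\le K$, obtain $\mathcal I_j$ by multiplying the first nominal value of a uniform row of $X_j$ by $\beta$. Objectives $2,\dots,k$ are constant on each block, so $\mathrm{OPT}_1\le K+1$ always holds.

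Alternative 1 of Lemma 12 cannot occur. The output distributions under $\mathcal I$ and $\mathcal I_j$ are therefore within total variation distance
$$
12KB\beta^w2^{-n}=0.01 .
$$

Let $j\ge1$, and consider a typical instance of $\mathcal I_j$. No row outside $X_j$ can $\gamma$-dominate the planted row. Rows of $X_0$ fail in objective 1, and rows of other blocks fail in a later objective. So the output meets $X_j$ with probability at least $0.66$ under $\mathcal I_j$, and at least $0.64$ under $\mathcal I_0$. Under $\mathcal I_0$, the expected number of blocks among $X_1,\dots,X_K$ that it meets is at least $0.64K$.

In a typical instance of $\mathcal I_0$, however, the planted row $\alpha$-dominates every row. It attains $2^m$ in objectives $2,\dots,k$. In objective 1, every other nominal value is at most $\beta^{-1}$, and
$$
\alpha\cdot(\beta/\Gamma)\,2^{-\kappa}=\beta^{-1}2^{\kappa}.
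$$
Thus $\mathrm{OPT}_\alpha=1$ on typical instances, and the output has size at most $K/4$ with probability at least $0.66$. The same expectation is then at most $0.66K/4+0.34K=0.505K$, a contradiction. ∎

### 6.4 Comparison with the Upper Bounds

Take $\delta$ to be a small constant, $\gamma\le2$ and $\log(kNB)=o(n)$. For $\kappa=(\log\gamma)/n$, condition (6) holds once $m$ exceeds a suitable constant times $\log(n/\log\gamma)$.

**Total size.** Theorem 10 requires $(1-o(1))Nn/\log\gamma$ copies. With $\alpha\le\sqrt\gamma$, Theorem 2 is within a factor $O(d)$ of this, and Theorem 3 is within $O(d^2)$. In particular, an algorithm with $O(n/\log\gamma)$ copies per query needs $\Omega(N)$ queries.

**Worst case.** Fix $k\ge2$ and take $N=\lceil H^{k-1}/k\rceil$. Theorem 10 and Proposition 4 then determine the optimal total number of copies as
$$
\Theta\big(n\,m^{k-1}/\log^k\gamma\big).
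$$
This is smaller than the total in [1] by a factor $\Omega(m/\log\gamma)$.

**Leading constants.** If the frontier need not be small, the optimal number of copies per query is $(1+o(1))n/\log\gamma$. This follows from Theorem 10 and from Proposition 4 with $r=\lceil\log(n+1)\rceil$.

For small frontiers, fix $k\ge3$, $\alpha$ and $\gamma$, and take $m=n$ and $K=\lfloor\sqrt n\rfloor$. Algorithm 2, truncated at a polynomial budget, meets the hypotheses of Theorem 11 for large $n$. Indeed, on the event (E) it returns $O(\log n)$ solutions in expectation when $\mathrm{OPT}_\alpha=1$. Its $(2+o(1))n/\epsilon$ copies match the lower bound $(2-o(1))n/\epsilon$.

## 7 Conclusion

A SAT oracle can approximate a stochastic Pareto frontier with a number of queries that is nearly linear in the size of the smallest frontier and has no further exponential dependence on the number of objectives. In the black-box model, we determined the worst-case total number of copies up to a constant for fixed $k\ge2$. For $k\ge3$, we also determined the number of copies per query needed for small frontiers, up to a factor $1+o(1)$.

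It remains open whether the factor $d$ between Theorems 2 and 10 can be reduced. The lower bounds do not apply to algorithms that exploit the internal structure of the objective circuits. The constants in our sampler are large, and we make no claim about practical running time.
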